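# STRUCTURE IDENTIFICATION WITH FINITE-MEMORY MODELS - WHEN A FINITE ε-NET IS NECESSARY

Claude

*Autonomous unpublished manuscript*

**Keywords.** System Identification, Non-linear Systems, Lower Bounds, Exponentially Forgetting Processes.

## Abstract

Johansen and Weyer showed that identification with separate validation data is asymptotically optimal for exponentially forgetting systems, provided the predictors are regular and the model set has a finite ε-net for every ε > 0. We prove converses for every procedure that returns a model from the set. They concern continuous predictors with a common finite memory and values in $[-1,1]$, and bounded data with a scalar output in $[-B,B]$, $B>1$. Let $\chi$ be the infimum of the radii for which a finite net exists. Over the stationary systems with suitable fixed forgetting constants, the excess prediction error that can be guaranteed uniformly is of exact order $\chi$. For individual, possibly non-stationary systems and a non-degenerate model set, the best worst-case limiting excess lies between constant multiples of $\chi^2$ and $\chi$. Both orders occur.

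## 1 Introduction

A model is often identified in two stages, with the parameters fitted on one part of the data and the structure chosen on another. Johansen and Weyer [1] proved that this procedure asymptotically attains the best prediction performance in the model set. They used Ljung's framework [2] of exponentially forgetting processes, which may have deterministic components, and added one assumption, called M1: the predictors can be covered by a finite ε-net in the supremum norm for every $\epsilon>0$. They also left open how the finite-sample theory of Vapnik [3] and Pollard [4] might be carried over to such processes.

Assumption M1 is much stronger than what independent data require. It excludes even the two-parameter predictor
$$\hat y_t=\tanh(\theta_0+\theta_1u_{t-1}),\qquad \theta\in R^2,\quad |u_{t-1}|\le1. \tag{1}$$
One may therefore hope to weaken it by a better analysis or a better procedure. The contribution of this paper is to show that, for bounded continuous predictors with a common finite memory and an output range wider than theirs, this cannot be done. M1 is necessary for guarantees that are uniform over stationary systems with given forgetting constants. Under a mild non-degeneracy condition, it is also necessary for convergence on each individual system in the framework of [1]. Both lower bounds are quantitative, with the best possible exponent of the covering radius, and both apply to (1).

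Under other assumptions on the data the situation is different. Finite-sample theory has been extended to processes with prescribed mixing rates [5, 6], and validation has been analysed for Markov chains [7]. On each fixed stationary ergodic process, classes far larger than those allowed by M1 obey a uniform law of large numbers [8, 9].

The closest negative results are those of Nobel [10] for ergodic processes and of Morvai, Kulkarni and Nobel [11] for individual sequences. They show that certain large families of regression functions cannot be estimated, but give no criterion for a general model set. It is also classical that uniformity of weak convergence is tied to equicontinuity [12]. This does not answer our question, because learning can be possible without uniform convergence [13]. Indeed, we shall meet a degenerate model set that violates M1 and is still consistently identified.

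Section 2 states the assumptions and reduces the problem to a finite alphabet. Section 3 contains the bounds and the examples that show their sharpness. Section 4 concludes.

## 2 Assumptions and Preliminary Results

The observations $z_t=(u_t,y_t)$ lie in $\mathcal Z=U\times[-B,B]$, where $U\subset R^r$ is compact and $B>1$. The regressor is $x_t=(z_{t-k},\dots,z_{t-1})$, with fixed initial values where needed. We identify a model with its predictor $\hat y_t=f(x_t)$.

**Assumption F.** The model set $\mathcal M$ consists of continuous functions $f:\mathcal Z^k\to[-1,1]$. □

There is no restriction on the number of structures or parameters. Define
$$\chi=\inf\{\epsilon>0\mid \mathcal M\text{ has a finite $\epsilon$-net in the supremum norm}\}.$$
As in [1], the net need not lie in $\mathcal M$. Thus $\chi\le1$, and M1 says that $\chi=0$. The squared error is Lipschitz in the prediction with constant $L=2(B+1)$.

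The next assumption is needed for only one of the lower bounds.

**Assumption N.** There is a finite set $\mathcal M_0\subset\mathcal M$ with the following property. For every $x\in\mathcal Z^k$ there is an $x'\in\mathcal Z^k$, differing from $x$ only in the latest input, such that the points $(g(x),g(x'))$, $g\in\mathcal M_0$, are not collinear. □

Roughly, the model set must allow an offset and a gain to be adjusted. For (1), the three models $0$, $\tanh1$ and $\tanh u_{t-1}$ suffice.

Non-collinearity means that a $3\times3$ determinant is non-zero. By continuity and compactness, N therefore gives a finite set $U_0\subset U$ and a constant $\Lambda$ with the following property. For every $x$, the new input in $x'$ can be taken from $U_0$, and there are coefficients $\alpha_g$, $g\in\mathcal M_0$, with
$$\sum\alpha_g=0,\quad\sum\alpha_gg(x)=1,\quad\sum\alpha_gg(x')=0,\quad\sum|\alpha_g|\le\Lambda. \tag{2}$$

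We turn to the systems. Let $V_n(f)=n^{-1}\sum_{t=1}^n(y_t-f(x_t))^2$.

**Assumption S.** For every $f\in\mathcal M$, $V_n(f)$ converges with probability one to a non-random limit $\overline V(f)$. □

In [1], this is derived from exponential forgetting and smoothness of the predictors. The excess prediction error is
$$R(f)=\overline V(f)-\inf_{g\in\mathcal M}\overline V(g).$$
For a stationary law $P$, we write $R_P$ for the same quantity with $\overline V(f)=E_P(y_0-f(x_0))^2$. A *procedure* is any sequence of measurable, possibly randomized, maps $(z_1,\dots,z_n)\mapsto\hat f_n\in\mathcal M$.

**Definition.** $\mathcal P(C,\lambda)$, where $0<\lambda<1$, is the class of stationary $\mathcal Z$-valued processes such that for every $s$ there is a $\mathcal Z$-valued sequence $(z_t^s)_{t>s}$, independent of $(z_t)_{t\le s}$, with
$$E\|z_t-z_t^s\|^4\le C\lambda^{t-s}. \tag{3}$$
□

This is exponential forgetting of order 4 with fixed constants, the independence being required jointly in $t$. The systems we construct also satisfy the definition as worded in [1].

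A deterministic sequence is *generic* for a stationary law $P$ if the empirical distributions of its blocks of every length converge weakly to those of $P$. Such a sequence satisfies S, with $R=R_P$. It is also exponentially forgetting in the sense of [1], with $z_t^s=z_t$ for $t>s$.

Our first lemma is a form of the splicing argument in [11].

**Lemma 1** *Suppose a procedure satisfies $\limsup R(\hat f_n)<\rho$ with probability one on every generic sequence. If stationary laws $P_j$ converge weakly to $P$, then for all large $j$ there is an $f\in\mathcal M$ with $R_{P_j}(f)\le\rho$ and $R_P(f)\le\rho$.*

*Proof.* Each $P_j$ has a generic sequence $\xi^j$. Indeed, by the strong law of large numbers, a concatenation of independent $P_j$-blocks of lengths $1,2,3,\dots$ is generic with probability one.

Let $\psi_1,\psi_2,\dots$ be a dense sequence of continuous functions of finitely many samples. Choose $s_j\ge1$ such that, for $n\ge s_j$ and $i\le j$, the $n$-term average of $\psi_i$ along $\xi^j$ is within $1/j$ of $E_{P_j}\psi_i$. Concatenate initial pieces of $\xi^1,\xi^2,\dots$ with lengths
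$$n_j\ge\max\{s_j,\ js_{j+1},\ j(n_1+\dots+n_{j-1})\}.$$
A finite prefix followed by all of $\xi^j$ is generic for $P_j$. We can therefore take $n_j$ so large that the estimate at the end of piece $j$ has $R_{P_j}\le\rho$ with probability above $1/2$.

At any time within piece $j+1$, the pieces before the $j$-th form a fraction at most $1/j$ of the data. The current piece either has reached length $s_{j+1}$ or also forms a fraction at most $1/j$. Hence the whole sequence is generic for $P$. For large $j$, the estimate at the end of piece $j$ then also has $R_P\le\rho$ with probability above $1/2$, and the two events intersect. □

**Lemma 2** *If F holds and $\chi>0$, there are regressors $x^j\to x^\star$ and models $f_j$ with $|f_j(x^j)-f_j(x^\star)|\ge\chi/2$.*

*Proof.* Otherwise every point has a neighbourhood on which every model stays within $\chi/2$ of its value at that point. Take a finite subcover, with centres $x_i$ and a subordinate partition of unity $\mu_i$. Each $f$ is within $\chi/2$ of $\sum_if(x_i)\mu_i$. These functions form a bounded finite-dimensional set, so $\chi\le\chi/2$, a contradiction. □

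We now record this failure of equicontinuity on a finite alphabet. Fix a non-empty finite set $U_0\subset U$, and let
$$\mathcal A_0=(U_0\cup\{\text{inputs in }x^\star\})\times(\{-B,B\}\cup\{\text{outputs in }x^\star\}).$$
Fix a letter $o\in\mathcal A_0$. Form $\mathcal A$ by adding $k$ new letters $\zeta_1,\dots,\zeta_k$, so that $|\mathcal A|\le A=(|U_0|+k)(k+2)+k$.

Define $\pi_j,\pi:\mathcal A\to\mathcal Z$ to be the identity on $\mathcal A_0$ and to send $\zeta_i$ to the $i$-th sample of $x^j$ and $x^\star$, respectively. They act on words letter by letter, and $\pi_j\to\pi$. Let $y(a)$ be the output component of $\pi a$.

After passing to a subsequence, the closures of $\{f\circ\pi_j\mid f\in\mathcal M\}$ converge in the Hausdorff metric to a compact set $\Gamma$ of functions $b:\mathcal A^k\to[-1,1]$. By continuity, $g\circ\pi\in\Gamma$ for every $g\in\mathcal M$. Since $\pi_j\circ\pi=\pi$, it follows that $b\circ\pi\in\Gamma$ whenever $b\in\Gamma$. Put $d_b=b-b\circ\pi$. Lemma 2 gives
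$$\Delta:=\max_{b\in\Gamma}\|d_b\|_\infty\ge\chi/2. \tag{4}$$
Let $b^\circ$ attain this maximum, and write $d^\circ=d_{b^\circ}$.

A *flow* is a non-negative measure $\nu$ on $\mathcal A^{k+1}$ whose marginals on the first and last $k$ letters agree. Its mass is denoted by $|\nu|$, and its image under $\pi$ by $\pi\nu$. The flows of mass one are exactly the $(k+1)$-letter distributions of stationary processes, since each defines a stationary Markov chain of order $k$. Set
$$V_\nu(b)=\sum_{x,a}\nu(x,a)(y(a)-b(x))^2.$$
If a stationary process has flow $\nu$, and $P_j$ and $P$ are the laws of its images under $\pi_j$ and $\pi$, then $P_j\to P$ weakly. Uniformly in $f\in\mathcal M$,
$$R_{P_j}(f)=V_\nu(f\circ\pi_j)-\min_\Gamma V_\nu+o(1),\qquad R_P(f)=V_{\pi\nu}(f\circ\pi_j)-\min_\Gamma V_{\pi\nu}. \tag{5}$$

The *gain* of $b$ over $b\circ\pi$ on one transition is
$$\beta_b(x,a)=d_b(x)\big(2y(a)-2b(\pi x)-d_b(x)\big),\qquad|\beta_b(x,a)|\le L|d_b(x)|. \tag{6}$$
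Its total is $G_\nu(b)=\sum\nu(x,a)\beta_b(x,a)=V_{\pi\nu}(b)-V_\nu(b)$.

Finally, let $\kappa=(B-1)/2$, $q=\kappa/(2BA)$ and $p=q^{k+1}$.

**Lemma 3** *Let $\mathcal B$ be $\mathcal A$ or $\mathcal A_0$, and let $m:\mathcal B^k\to[-1-\kappa,1+\kappa]$. There is a stationary Markov chain of order $k$ on $\mathcal B$, with all transition probabilities at least $q$, whose next output has conditional mean $m$. Its flow $\sigma$ gives mass at least $p$ to every word of $\mathcal B^{k+1}$, and*
$$V_\sigma(b)-V_\sigma(m)\ge p\max_{\mathcal B^k}|b-m|^2. \tag{7}$$

*Proof.* With probability $\kappa/(2B)$, draw the next letter uniformly. This contributes at most $\kappa/2$ in absolute value to the mean. The remaining probability, divided between two letters with outputs $\pm B$, can contribute any number of absolute value at most $B-\kappa/2=1+3\kappa/2$. So the mean can be made equal to $m$. The left side of (7) is then the mean square of $b-m$. □

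## 3 Limits to Structural and Parametric Identification

Write $\mathcal M$ as any union of structures. The procedure of [1] minimizes $V_l$ within each structure. It then selects the fitted model with the least average squared error $V_l'$ on samples $l+1,\dots,2l$, of which a fixed number at the start may be discarded. If minima do not exist, we allow tolerances that tend to zero.

We first record what the argument of [1] gives when $\chi$ need not vanish.

**Theorem 1** *Suppose F holds, and let $\hat f_{2l}$ be this estimate. Under S, $\limsup R(\hat f_{2l})\le16L\chi$ with probability one. Moreover, for all $C$, $\lambda$ and $\delta>0$,*
$$\sup_{P\in\mathcal P(C,\lambda)}\Pr\{R_P(\hat f_{2l})>16L\chi+\delta\}\to0.$$

*Proof.* Comparing empirical and expected errors in each of the two stages gives, as in [1, eq. (22)],
$$R(\hat f_{2l})\le2\sup_{\mathcal M}|V_l-\overline V|+2\sup_{\mathcal M}|V_l'-\overline V|+o(1).$$
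For $\epsilon>\chi$ there is a finite $2\epsilon$-net inside $\mathcal M$. Each supremum exceeds the maximum over this net by at most $4L\epsilon$. Under S both maxima tend to zero, since $V_l'$ is formed from a difference of partial sums.

For the second claim, fix $f$ and let $h_t=(y_t-f(x_t))^2$. For $t>k$, let $h_t^0$ be the same function of the approximating sequence in (3) with $s=0$. It is independent of $h_0$, so
$$|\mathrm{Cov}(h_0,h_t)|\le(B+1)^2E|h_t-h_t^0|.$$
By (3) and uniform continuity, this tends to zero uniformly over the class. Chebyshev's inequality on the finite net completes the proof. □

For uniform guarantees, no procedure improves on this by more than a constant factor.

**Theorem 2** *There are $c,C_0>0$ and $\lambda_0\in(0,1)$, depending only on $\mathcal Z$ and $k$, such that the following holds. For every model set satisfying F, every procedure and every $n$, there is an ergodic $P\in\mathcal P(C_0,\lambda_0)$ with*
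$$\Pr\{R_P(\hat f_n)\ge c\chi\}\ge1/5.$$

*Proof.* Assume $\chi>0$ and take $U_0$ to be a single point. We construct two systems that often produce the same first $n$ samples but have no good model in common.

*Step 1: a word with positive gain.* Choose $x=(x_1,\dots,x_k)$ with $|d^\circ(x)|=\Delta$. Put $D_i=|d^\circ(o^{k-i}x_1\cdots x_i)|$ for $0\le i\le k$, and $M=1+L/(B-1)$. Let $i$ maximize $M^{-i}D_i$. Then
$$D_i\ge M^{-k}\Delta,\qquad\sum_{i'<i}D_{i'}\le D_i/(M-1).$$
Extend $o^kx_1\cdots x_i$ by $k$ letters of $\mathcal A_0$, each with output $\pm B$ according to the sign of $d^\circ$ on the preceding $k$ letters. Call the resulting word $w$, and its length $h\le3k$.

By (6), each of the last $k$ transitions gives $b^\circ$ a gain of at least $2(B-1)|d^\circ|$. Hence the total gain over the transitions inside $w$ is
$$W\ge2(B-1)D_i-LD_i/(M-1)\ge(B-1)M^{-k}\Delta. \tag{8}$$

*Step 2: the systems.* Let $(a_t)$ be the chain of Lemma 3 on $\mathcal A_0$ with conditional mean $b^\circ$, and let $\sigma$ be its flow. Generate it from independent uniform variables $\xi_t$, with $a_t=o$ whenever $\xi_t\le q$. A run of $k$ such events resets the chain, so $a_t$ is a function of $(\xi_s)_{s\le t}$.

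Take two further independent sequences of fair coins and an odd integer $m$. Put a *marker* at $t$ when both of the following hold:

- The first sequence has a head at $t$, preceded by $h$ tails.
- The last $m$ coins of the second sequence have a majority of heads.

Markers have probability $2^{-h-2}$ and are more than $h$ apart. The probability that the majority changes in one step tends to zero as $m\to\infty$. Fix $m$ so large that, with probability at least $2/5$, there is no marker in $[-h,n]$.

A marker at $t$ has the block $(a_{t+1},\dots,a_{t+h})$. To *edit* the block is to replace $a_{t+i}$ by $w_i$ for every $i$ with $a_{t+i}=\pi w_i$. We obtain three stationary processes:

- Process 0 edits every marked block.
- Process 1 edits only the marked blocks equal to $\pi w$.
- Process 2 edits only the other marked blocks.

Let their flows be $\nu^0,\nu^1,\nu^2$. Any window of length $k+1$ that contains a changed letter lies inside its block, because $w$ begins and ends with $k$ letters of $\mathcal A_0$. Consequently
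$$\nu^1+\nu^2=\nu^0+\sigma.$$

Editing leaves $y(\cdot)$ unchanged, and in process 0 it does not look ahead in $(a_t)$. Thus, under both $\nu^0$ and $\sigma$, the conditional mean of the output is $b^\circ\circ\pi$. This function therefore minimizes $V_{\nu^1}+V_{\nu^2}$.

Both $b^\circ$ and $b^\circ\circ\pi$ belong to $\Gamma$. Using the first as competitor under $\nu^1$ and the second under $\nu^2$, we get, for every $b$,
$$\sum_{i=1}^2\Big(V_{\nu^i}(b)-\min_\Gamma V_{\nu^i}\Big)\ge G_{\nu^1}(b^\circ)\ge2^{-h-2}q^hW.$$
Let $P^1,P^2$ be the laws of the images of processes 1 and 2 under $\pi_j$. They are ergodic, being factors of an i.i.d. sequence. By (4), (5) and (8), there is a $c>0$ depending only on $B$ and $k$ such that, for large $j$,
$$R_{P^1}(f)+R_{P^2}(f)\ge2c\chi\quad\text{for all }f\in\mathcal M.$$
With probability at least $2/5$ the two systems have identical first $n$ samples. So for one of them the excess is at least $c\chi$ with probability at least $1/5$.

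*Step 3: the forgetting constants.* In either system, $z_t$ is determined by $a_{t-h},\dots,a_{t+h}$ and the coins in $[t-m-2h,t]$. Let $a_t^s=o$ for $t\le s+h$, and continue this chain with the same $\xi_t$ as before. For $t-s>m+2h$, compute $z_t^s$ from $(a_t^s)$ by the rule that gives $z_t$. For smaller positive lags, put $z_t^s=a_t^s$.

The sequence $(z_t^s)_{t>s}$ uses only the $\xi$'s after $s+h$ and the coins after $s$. It is therefore independent of all samples and approximants with time index at most $s$.

Put $\lambda_0=(1-q^k)^{1/k}$. By the reset property, the two chains agree from time $t-h$ onwards, except with probability at most $\lambda_0^{t-s-7k}$. When they agree, $z_t^s=z_t$ if $t-s>m+2h$. At smaller lags the distance is at most $\delta_j=\max_a\|\pi_ja-\pi a\|$. Take $j$ so large that also $\delta_j^4\le\lambda_0^{m+2h}$. Then (3) holds with $C_0=(\operatorname{diam}\mathcal Z)^4\lambda_0^{-7k}+1$. □

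In Theorem 2 the system depends on $n$. The conclusion of [1] concerns one system observed for ever, which gives a procedure much more freedom. Our main result covers this case.

**Theorem 3** *Suppose F and N hold. There is a $c>0$, depending only on $\mathcal Z$, $k$ and $\mathcal M_0$, such that for every procedure there is a deterministic generic sequence on which*
$$\limsup_{n\to\infty}R(\hat f_n)\ge c\chi^2.$$
*For a randomized procedure this holds with positive probability.*

*Proof.* Assume $\chi>0$ and take $U_0$ from (2). Suppose a procedure satisfies the hypothesis of Lemma 1 with $0<\rho\le1$. It suffices to prove $\Delta\le K\sqrt\rho$. Here and below, $K$ denotes constants that depend only on $\mathcal Z$, $k$ and $\mathcal M_0$.

Lemma 1, (5) and compactness show that for every flow $\nu$ there is a $b\in\Gamma$ with
$$V_\nu(b)\le\min_\Gamma V_\nu+\rho|\nu|,\qquad V_{\pi\nu}(b)\le\min_\Gamma V_{\pi\nu}+\rho|\nu|. \tag{9}$$
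Let $H(\nu)=\max_\Gamma G_\nu$. We shall show that (9) makes almost all of this gain available near each model of $\mathcal M_0$. Assumption N will then force the gain to be small.

*Step 1: transporting the gain.* We claim that for every flow with $|\nu|\le2$ and every $g\in\mathcal M_0$, there is a $b_g\in\Gamma$ with
$$G_\nu(b_g)\ge H(\nu)-K\sqrt\rho,\qquad\|b_g\circ\pi-g\circ\pi\|_\infty\le K\sqrt\rho. \tag{10}$$
The argument is a discrete version of the envelope theorem, cf. [14].

Let $b^*$ maximize $G_\nu$. Let $\sigma_0$ and $\sigma_1$ be the flows of Lemma 3 on $\mathcal A_0$ with conditional means $b^*$ and $g$. Put $\sigma_t=(1-t)\sigma_0+t\sigma_1$ and $T=2/p$. Then $\nu-\pi\nu+T\sigma_t$ is a flow of mass $T$, and its image is $T\sigma_t$. For this flow, the two minima in (9) are
$$\Phi(t)=\min_\Gamma(TV_{\sigma_t}-G_\nu),\qquad\Psi(t)=\min_\Gamma TV_{\sigma_t}.$$
At $t=0$ both are attained by $b^*$, so $\Psi(0)-\Phi(0)=H(\nu)$.

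Let $N=\lceil\rho^{-1/2}\rceil$ and $t_i=i/N$, and let $b_i$ satisfy (9) at $t_i$. The slope $\ell_i$ of $t\mapsto TV_{\sigma_t}(b_i)$ satisfies $|\ell_i|\le T(B+1)^2$. Evaluating the criteria at neighbouring points gives
$$\Phi(t_{i+1})\le\Phi(t_i)+T\rho+\ell_i/N,\qquad\Psi(t_i)\le\Psi(t_{i+1})+T\rho-\ell_{i+1}/N.$$
When these inequalities are summed, the slopes telescope:
$$\Psi(1)-\Phi(1)\ge H(\nu)-2NT\rho+(\ell_N-\ell_0)/N\ge H(\nu)-K\sqrt\rho.$$
Take $b_g=b_N$. By (9), $G_\nu(b_g)\ge\Psi(1)-\Phi(1)-T\rho$ and $V_{\sigma_1}(b_g)\le V_{\sigma_1}(g\circ\pi)+\rho$. Together with (7), this proves (10).

*Step 2: choosing the flow.* Let $\nu_0$ be the flow of Lemma 3 on $\mathcal A$ with conditional mean $b^\circ+\kappa\operatorname{sign}d^\circ$. By (6), $G_{\nu_0}(b^\circ)$ is the mean of $(d^\circ)^2+2\kappa|d^\circ|$, which is at least $2\kappa p\Delta$.

For $x\in\mathcal A^k$ and $a\in\mathcal A_0$, the $2k+1$ transitions around the cyclic word $o^kxa$ form a flow of mass $2k+1$. List these flows as $e_1,\dots,e_Q$, where $Q\le A^{k+1}$. Put
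$$\nu(v)=\nu_0+\sum_iv_ie_i,\qquad v\in[0,3\delta]^Q,\qquad\delta=\frac{\kappa p}{3L(2k+1)A^{k+1}}.$$
The added mass is at most $\kappa p/L$. Hence $|\nu(v)|\le2$ and
$$H(v):=H(\nu(v))\ge\kappa p\Delta. \tag{11}$$

The function $H(v)$ is convex, and Lipschitz in each coordinate with constant $L(2k+1)\Delta$. For $0<\gamma\le\delta$ and $v\in[\delta,2\delta]^Q$, consider
$$S_i(v)=H(v+\gamma\mathbf 1_i)-2H(v)+H(v-\gamma\mathbf 1_i)\ge0,$$
where $\mathbf 1_i$ is the $i$-th unit vector. The integral of $S_i$ over $v_i\in[\delta,2\delta]$ reduces to two integrals of first differences over intervals of length $\gamma$. It is therefore at most $2L(2k+1)\Delta\gamma^2$. Averaging $\sum_iS_i$ over the cube, we find a $v$ with $S_i(v)\le K\Delta\gamma^2$ for all $i$.

Fix this $v$, and take the $b_g$ of Step 1 for $\nu=\nu(v)$. By (10) and the definition of $H$,
$$H(v)-H(v-\gamma\mathbf 1_i)-K\sqrt\rho\ \le\ \gamma G_{e_i}(b_g)\ \le\ H(v+\gamma\mathbf 1_i)-H(v)+K\sqrt\rho.$$
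With $\eta=\gamma\Delta+\sqrt\rho/\gamma$, it follows that
$$|G_{e_i}(b_g)-G_{e_i}(b_{g'})|\le K\eta\quad\text{for all $i$ and all }g,g'\in\mathcal M_0. \tag{12}$$
The constants $K$ do not depend on $\gamma$.

*Step 3: equal gains must be small.* Write $d_g,\beta_g$ for $d_{b_g},\beta_{b_g}$, and use $\approx$ for equality up to $K\eta$. Let $X_i$ be the set of words in $\mathcal A^k$ whose last $i$ letters lie in $\mathcal A_0$. We prove by downward induction that $d_g\approx0$ on $X_i$ for all $g\in\mathcal M_0$. On $X_k$ we have $d_g=0$.

Assume the claim on $X_{i+1}$, and let $x\in X_i$ and $a\in\mathcal A_0$. Traverse the cyclic word $o^kxa$ starting from the regressor $o^k$. Let $I_g(x)$ be the gain of $b_g$ on the first $k$ transitions, which spell $x$. The next transition gains $\beta_g(x,a)$. The last $k$ transitions start from words in $X_{i+1}$, so their gain is $\approx0$. By (12),
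$$I_g(x)+d_g(x)\big(2y(a)-2b_g(\pi x)-d_g(x)\big) \tag{13}$$
is independent of $g$ up to $K\eta$.

Take $y(a)=B$ and $y(a)=-B$ in (13). The difference shows that $d_g(x)\approx d(x)$ for all $g$, where $d$ is any fixed one of the $d_g$. The average, together with (10), then shows that $I_g(x)-2d(x)g(\pi x)$ is independent of $g$ up to $K\eta$. Thus, whenever $\sum\alpha_g=0$ and $\sum|\alpha_g|\le\Lambda$,
$$\sum_g\alpha_gI_g(x)\approx2d(x)\sum_g\alpha_gg(\pi x)\quad\text{for all }x\in X_i. \tag{14}$$

Now fix $x\in X_i$, and take the coefficients and the new input that (2) assigns to $\pi x$. Obtain $x'$ by replacing the last letter of $x$ with the letter of $\mathcal A_0$ that has this input and the same output. Then $x'\in X_i$. Moreover $I_g(x')=I_g(x)$, because the last letter enters $I_g$ only through its output.

The left side of (14) is therefore the same for $x$ and $x'$. By (2), the right sides are $2d(x)$ and $0$. Hence $d(x)\approx0$, which completes the induction.

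*Step 4: conclusion.* Since $X_0=\mathcal A^k$, we have $\|d_g\|_\infty\le K\eta$. By (10), (11) and (6),
$$\kappa p\Delta-K\sqrt\rho\le G_\nu(b_g)\le2L\|d_g\|_\infty\le K(\gamma\Delta+\sqrt\rho/\gamma).$$
Choose the constant $\gamma\le\delta$ so that $K\gamma\le\kappa p/2$. Then $\Delta\le K\sqrt\rho$, and (4) gives the theorem. □

Theorems 1-3 combine into a converse of the result in [1].

**Corollary 1** *Under F, the following are equivalent:*

1. *M1 holds.*
2. *For every $C$ and $\lambda$, some procedure has $R_P(\hat f_n)\to0$ in probability, uniformly over $\mathcal P(C,\lambda)$.*

*Under F and N, they are also equivalent to:*

3. *Some procedure has $R(\hat f_n)\to0$ with probability one on every $\mathcal Z$-valued exponentially forgetting system that satisfies S.*

*When M1 holds, separate validation achieves both conclusions, for every decomposition into structures.* □

The set (1) is not equicontinuous, so it has $\chi>0$, and statements 2 and 3 both fail for it. Its pseudo-dimension is two. Thus no bound that tends to zero and depends only on such a dimension, the data range, the memory and the forgetting constants can hold, whichever procedure is used.

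Next we show that neither exponent for individual systems can be improved.

**Theorem 4** *Let $U=[-1,1]$, $k=1$ and $0<\epsilon\le1/4$. There are model sets $\mathcal M^a$ and $\mathcal M^b$ that satisfy F and N with $\mathcal M_0=\{0,\ 1/4,\ u_{t-1}/4\}$, have $\epsilon/2\le\chi\le\epsilon$, and have the following properties.*

1. *On $\mathcal M^a$, every procedure has $\limsup R\ge\epsilon/2$ on some generic sequence, with positive probability.*
2. *On $\mathcal M^b$, direct minimization of $V_n$ has $\limsup R\le2\epsilon^2$ with probability one under S.*
3. *For a suitable decomposition of $\mathcal M^b$, separate validation with exact minimization has $\limsup R\ge\epsilon/4$ on some generic sequence.*

*Proof.* Write $u=u_{t-1}$. For $j\ge1$, let $\varphi_j(u)$ be the tent of height one at $2^{-j}$ with support $[0.8\cdot2^{-j},1.2\cdot2^{-j}]$. The supports are disjoint. Define
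$$\mathcal M^a=\mathcal M_0\cup\{\epsilon/2-\epsilon\varphi_j\mid j\ge1\},$$
$$\mathcal M^b=\Big\{\theta_0+\theta_1u+\sum_jc_j\varphi_j\ \Big|\ |\theta_i|\le\tfrac14,\ 0\le c_j\le\epsilon,\ \text{finitely many }c_j\ne0\Big\}.$$
Each set contains infinitely many models at mutual distance $\epsilon$. Deleting the tents moves a model by at most $\epsilon$, into a compact set. This gives the bounds on $\chi$.

For the first claim, let $P_j$ and $P$ be the constant processes $(2^{-j},-1)$ and $(0,-1)$. Under $P_j$, every model other than $\epsilon/2-\epsilon\varphi_j$ has excess at least $\epsilon-\epsilon^2/4$. Under $P$, that model has excess above $\epsilon$. Apply Lemma 1 with $\rho=\epsilon/2$.

For the second claim, separability lets us take a realization on which $V_n\to\overline V$ on all of $\mathcal M^b$. Let $\mu$ be a weak limit point of the empirical distributions of $(u_{t-1},y_t)$, so that $\overline V(f)=\int(y-f)^2d\mu$.

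Fix $g\in\mathcal M^b$ and an index $J$ beyond its last tent. Write the minimizer as $h_n+w_n$, where $w_n$ collects the tents with $j>J$. The function $(h_n+g)/2+w_n$ is also a model. Comparing the two in the empirical inner product gives
$$V_n(h_n)-V_n(g)\le2\langle w_n,g-h_n\rangle_n-\tfrac12\|g-h_n\|_n^2\le2\epsilon^2, \tag{15}$$
since $\|w_n\|_n\le\epsilon$. The $h_n$ lie in a compact set, on which $V_n\to\overline V$ uniformly. Therefore
$$\limsup\overline V(h_n+w_n)\le\overline V(g)+2\epsilon^2+L\epsilon\,\mu\{0<u<2^{-J}\}.$$
Let $J\to\infty$ and take the infimum over $g$.

For the third claim, take as structures the whole of $\mathcal M^b$ and the single models $f_i=\sqrt\epsilon/2+\epsilon\varphi_i$. For $2^j<t<2^{j+1}$, let $(u_{t-1},y_t)$ be $(2^{-j},1)$ for odd $t$ and $(0,-1)$ for even $t$. At $t=2^j$, let it be $(2^{-j},-1)$. This sequence is generic, and $R(f)=f(0)^2$.

When $l=2^j$, the only training sample in the support of $\varphi_j$ has output $-1$. The fit in the full structure therefore has $c_j=0$, and its validation error is at least $1-o(1)$. The same bound holds for all $f_i$ with $i\ne j$. For $f_j$, the validation error tends to
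$$1+\epsilon/4-\epsilon(1-\sqrt\epsilon/2)+\epsilon^2/2\le1-3\epsilon/8.$$
So $f_j$ is selected for large $j$, and its excess is $\epsilon/4$. □

*Remarks.* Assumption N cannot be omitted from Theorem 3. If $\theta_0=\theta_1=0$ is imposed in $\mathcal M^b$, the inner product in (15) vanishes. Direct minimization is then consistent, although $\chi\ge\epsilon/2$.

The common memory cannot be omitted from either lower bound. Add to $\mathcal M_0$ the predictors $f_j=u_{t-j}^+\prod_{1\le i<j}u_{t-i}^-$, where $u^\pm=\max(\pm u,0)$. They are at mutual distance one, so M1 fails. However, $f_j$ is non-zero at most once in any $j$ consecutive samples. Its average loss over $n$ samples is thus within $L(1/j+1/n)$ of that of the zero model, and the uniform convergence used in Theorem 1 still holds.

Finally, the data in Theorem 3 are non-stationary, as [1] permits. For a fixed stationary ergodic system, M1 is not necessary [8, 9]. □

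## 4 Conclusions

We have considered bounded continuous predictors with a common finite memory, for a scalar output with a wider range than the predictions. For such model sets, the finite ε-net of [1] is exactly what uniform identification from stationary exponentially forgetting data requires. The guaranteed excess error is of order $\chi$, and separate validation attains this order.

If the model set is also non-degenerate, the net is necessary for convergence on all individual systems, deterministic ones included. When it is missing, another procedure can sometimes lower the limiting excess from order $\chi$ to order $\chi^2$, but no further. We have not determined the corresponding condition for unbounded memory or time-varying predictors.
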